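\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\env}{\mathrm{env}}
\newcommand{\SGD}{\texttt{SGD}}
\newcommand{\SPS}{\texttt{SPS}}
\newcommand{\ProxSPS}{\texttt{ProxSPS}}

\title{A Tight Lower Bound for Stochastic Polyak Step Sizes\\ on Weakly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth objective, the complexity of \SGD{} does not depend on the curvature of the individual losses. The known guarantees for the stochastic Polyak step size (\SPS) and its proximal variant \ProxSPS{} do depend on it. We show that this gap is real. For every sufficiently small $\eps$, we construct a high-dimensional finite sum of $G$-Lipschitz, $\rho$-weakly convex losses that satisfies interpolation and has a smooth, convex average with initial gap $\Delta$. On this problem, \SGD{} finds an $\eps$-stationary point in $200$ iterations. In contrast, every single-sample gradient method whose step size is at most a constant multiple of the stochastic Polyak step size needs $\Omega(\rho\Delta G^2/\eps^4)$ iterations, even if it knows the problem and all future samples. The bound covers \SPS{} with any schedule, \texttt{NGN}, and stochastic Armijo line search. It extends to \ProxSPS{} with small $\ell_2$-regularization, and it matches the known upper bound. Furthermore, if the weak convexity moduli only have a bounded $q$-th moment, $q\in(0,1]$, we prove that \ProxSPS{} has complexity $\mathcal{O}(\eps^{-2-2/q})$ on smooth problems with bounded gradient noise. A one-dimensional example shows that no bounded schedule improves this exponent.
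\end{abstract}

\section{Introduction}
We study the stochastic problem
\begin{align}\label{prob}
\min_{x\in\R^n}\psi(x),\quad \psi(x):=f(x)+\varphi(x),\quad f(x):=\E[f(x;S)],
\end{align}
where $S$ is a random sample, $f(\cdot;s)$ is the loss of sample $s$, and $\varphi$ is a proper, closed, convex regularizer. Given lower bounds $C(s)\le\inf f(\cdot;s)$ and step sizes $\alpha_k>0$, the method of \citet{Schaipp2023} draws $S_k$ and sets
\begin{align}\tag{\ProxSPS}
x^{k+1}=\argmin_{x'\in\R^n}\ f_{x^k}(x';S_k)+\varphi(x')+\frac{1}{2\alpha_k}\|x'-x^k\|^2.
\end{align}
Here $f_x(x';s):=\max\{f(x;s)+\langle\nabla f(x;s),x'-x\rangle,\,C(s)\}$ is the truncated model of \citet{Asi2019}. Writing $g_k:=\nabla f(x^k;S_k)$, for $\varphi=0$ the update becomes the stochastic Polyak step \citep{Berrada2020,Loizou2021}
\begin{align}\tag{\SPS}
x^{k+1}=x^k-\min\Big\{\alpha_k,\frac{f(x^k;S_k)-C(S_k)}{\|g_k\|^2}\Big\}g_k,
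\end{align}
with $x^{k+1}=x^k$ if $g_k=0$. Dropping the second term in the minimum gives \SGD. That term is usually viewed as a safeguard against a poor choice of $\alpha_k$. We ask what the safeguard costs when $\alpha_k$ is chosen as well as possible.

\subsection{Background and Contributions}
\textbf{Curvature of the losses.} Let $f$ be $L$-smooth, let the gradient noise have variance at most $\beta$, and let the initial gap be at most $\Delta$. For small $\eps$, (proximal) \SGD{} finds an $\eps$-stationary point in $\mathcal{O}(L\Delta\beta/\eps^4)$ iterations \citep{Ghadimi2013,Davis2019}. For \ProxSPS, \citet[Thm.~8]{Schaipp2023} assume in addition that each loss is $\rho_s$-weakly convex. Their result gives $\mathcal{O}((L+\rho)\Delta\beta/\eps^4)$ iterations with $\rho=\E[\rho_S]$. A footnote to that theorem infers $\rho\le L$. This inequality is true for the best weak convexity modulus of $f$, but $\E[\rho_S]$ can be much larger, because curvature cancels in the average.

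\emph{Contribution.} We prove that the factor $\rho$ cannot be improved by any choice of step sizes (Theorem~\ref{thm:main}). This holds for small $\eps$ in dimension $\mathcal{O}(\eps^{-8})$, even if $f$ is convex, the losses are Lipschitz and share a minimizer, and the lower bounds are exact. The proof only uses that the step size never exceeds a multiple of the Polyak step size. Thus \SPS{} has the optimal worst-case order within this family of methods, and the whole family loses a factor of order $\rho/L$ against the guarantee for \SGD. The main idea is to use the smoothed \emph{digits} of the objective value as losses.

\textbf{Tight lower bounds and regularization.} \ProxSPS{} was designed to keep the bounds $C(s)$ tight in the presence of a regularizer. Tighter bounds also improve the guarantees of \citet{Orvieto2022} and \citet{Schaipp2026}.

\emph{Contribution.} Our lower bound persists for \ProxSPS{} with small $\ell_2$-regularization (Theorem~\ref{thm:l2}). Moreover, for tuned \SPS{} on Lipschitz, weakly convex losses, the worst-case complexity \emph{improves} when $C(s)$ is loosened, and we determine by how much (Remark~\ref{rem:loose}).

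\textbf{Integrability of the moduli.} The analysis of \citet{Schaipp2023} requires $\E[\rho_S]<\infty$, and it is natural to ask whether less is enough.

\emph{Contribution.} We give a convergence bound for \ProxSPS{} that holds for any distribution of $\rho_S$ (Theorem~\ref{thm:upper}). If $\E[\rho_S^q]$ is bounded for some $q\in(0,1]$, it yields the complexity $\mathcal{O}(\eps^{-2-2/q})$. For bounded step sizes that are chosen before the current sample is seen, we prove a matching lower bound in dimension one (Theorem~\ref{thm:ratchet}). For such step sizes, the first moment is therefore exactly the threshold for the worst-case rate $\eps^{-4}$.

\section{Preliminaries}
\subsection{Notation}
We write $t_+:=\max\{t,0\}$, and $|E|$ for the Lebesgue measure of $E\subset\R$. A point is $\eps$-stationary if the gradient has norm at most $\eps$; in upper bounds this is meant in mean square, at a uniformly drawn iterate. Our examples use the function
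\[
H(t):=\tfrac12-t\quad (t\le0),\qquad H(t):=\tfrac12(1-t)_+^2\quad(t\ge0).
\]
It is convex, nonincreasing, $1$-Lipschitz and $1$-smooth, with $H(0)=\frac12$, $H'(0)=-1$, and $H=0$ on $[1,\infty)$.

\subsection{General assumptions}
The following assumption is in force throughout.
\begin{assumption}
The samples $S_0,S_1,\dots$ are i.i.d. Each loss $f(\cdot;s)$ is continuously differentiable and bounded below by $C(s)\in\R$, and $\E[\nabla f(x;S)]=\nabla f(x)$.
\end{assumption}

\subsection{Convex analysis}
A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz, and $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. The first property implies the second with $\rho=L$. If $f$ is $L$-smooth and $\eta\in(0,1/L)$, the Moreau envelope
\[
\env^\eta_\psi(x):=\min_{x'}\ \psi(x')+\tfrac1{2\eta}\|x'-x\|^2
\]
is attained at a unique point $\hat x$, and $\nabla\env^\eta_\psi(x)=(x-\hat x)/\eta$ \citep{Davis2019}. For $\varphi=0$ this vector equals $\nabla f(\hat x)$, and hence
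\begin{align}\label{eq:envgrad}
\|\nabla f(x)\|\le(1+L\eta)\|\nabla\env^\eta_f(x)\|.
\end{align}
Lower bounds on $\|\nabla f\|$ therefore also apply to the stationarity measure used by \citet{Schaipp2023}.

\section{The unregularized case}
In this section we let $\varphi=0$.

\subsection{Polyak-bounded methods}
\begin{definition}
Let $\kappa\ge1$. Given the samples $S_0,S_1,\dots$, a sequence $(x^k)$ is \emph{$\kappa$-Polyak-bounded} if there are $\gamma_k\in\R$ with
\[
x^{k+1}=x^k-\gamma_kg_k,\qquad|\gamma_k|\,\|g_k\|^2\le\kappa\big(f(x^k;S_k)-C(S_k)\big).
\]
\end{definition}
The numbers $\gamma_k$ may depend on the problem and on past, present and future samples. Examples include:
\begin{enumerate}[label=(\roman*)]
\item \SPS{} with any $\alpha_k\in(0,\infty]$, where $\kappa=1$. The variants \SPS$_{\max}$ \citep{Loizou2021} and \texttt{DecSPS} \citep{Orvieto2022} divide the Polyak step size by numbers that are at least some $c>0$, so $\kappa=\max\{1,1/c\}$.
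\item \texttt{NGN} \citep{Orvieto2024}, with $\gamma_k=\alpha_k/\big(1+\frac{\alpha_k\|g_k\|^2}{2f(x^k;S_k)}\big)$. Here $C=0$ and $\kappa=2$.
\item Stochastic Armijo line search \citep{Vaswani2019}. The condition $f(x^{k+1};S_k)\le f(x^k;S_k)-c\gamma_k\|g_k\|^2$ with $c\in(0,1)$ gives $\kappa=1/c$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\rho\ge L>0$, let $G,\Delta>0$ and $\kappa\ge1$, and let
\begin{align}\label{eq:eps}
0<\eps\le\frac1{500}\min\Big\{\sqrt{L\Delta},\ \frac{G^2}{\kappa\sqrt{\rho\Delta}}\Big\},\qquad
K_\eps:=\Big\lfloor10^{-9}\,\frac{\rho\Delta G^2}{\kappa\eps^4}\Big\rfloor.
\end{align}
There is a finite family of uniformly sampled losses such that the following holds for $x^0=0$.
\begin{enumerate}[label=\alph*)]
\item Every loss is nonnegative, $G$-Lipschitz and $\rho$-weakly convex, and all losses vanish at a common point. The average $f$ is convex and $L$-smooth, with $f(x^0)\le\Delta$.
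\item Let $-\eps^2/\rho\le C(s)\le0$ for all $s$. With probability at least $0.99$ over the samples, every $\kappa$-Polyak-bounded sequence satisfies
\[
\|\nabla f(x)\|>\eps\quad\text{and}\quad f(x)-\min f>\tfrac38\Delta\qquad\text{for all }x\in\mathrm{conv}\{x^0,\dots,x^{K_\eps}\}.
\]
\item \SGD{} with the constant step size $\Delta/(144\eps^2)$ satisfies $\frac1{200}\sum_{k=0}^{199}\E\|\nabla f(x^k)\|^2\le\eps^2$.
\end{enumerate}
\end{theorem}

A Polyak-bounded method can only make a long step on a sample with a large loss. We will write the objective as a sum of terms that behave like the wheels of an odometer. On a constant fraction of the way, the large terms are constant and only the smallest term changes. An intermediate term keeps the method from jumping over these stretches.

\subsection{Splitting a function into digits}
Fix $b_0>0$ and integers $J\ge1$ and $r\ge20$, and set $b_j:=b_0r^{-j}$. We define $W:[0,\infty)\to\R$ by $W(0)=0$ and its derivative. On $[0,1]$, let $W'$ be the piecewise linear interpolant of the values $0,1,1,-1,-1,0$ at the nodes $0,\frac18,\frac38,\frac58,\frac78,1$. Extend $W'$ periodically to $[0,r]$ and by zero to $[r,\infty)$. Then $|W'|\le1$, $W'$ is $8$-Lipschitz, $0\le W(t)\le\min\{t,1\}$, and $W=0$ on $[r,\infty)$. For $v\ge0$, set
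\[
u_0(v):=v,\qquad u_j(v):=b_jW\big(u_{j-1}(v)/b_j\big)\quad(1\le j\le J),\qquad u_{J+1}(v):=0.
\]
The \emph{digits} are the functions $h_j:=u_j-u_{j+1}$ for $0\le j\le J$. For $0\le l\le J$, we call a point $v\in[0,b_0]$ \emph{$l$-slow} if $u_0'(v)=\dots=u_l'(v)=1$. Every point of $[0,b_0]$ is $0$-slow. The point $b_0$ is only $0$-slow, since $u_1'(b_0)=W'(r)=0$.

\begin{lemma}\label{lem:digits}
The digits have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $h_j\ge0$ and $\sum_{j=0}^Jh_j(v)=v$. For $v\ge b_0$, we have $h_0(v)=v$ and the other digits vanish.
\item $|h_j'|\le2$, and $h_j'$ is $(18/b_J)$-Lipschitz.
\item If $v$ is $l$-slow, then $h_j'(v)=0$ for $j<l$, and $h_j(v)\le b_l$ for $j\ge l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) From $0\le W(t)\le t$ we get $0\le u_j\le u_{j-1}$. The sum telescopes, and $u_1(v)=0$ for $v\ge b_0$.

(ii) We have $u_j'=W'(u_{j-1}/b_j)\,u_{j-1}'$. By induction, $|u_j'|\le1$, and the Lipschitz constant of $u_j'$ is at most $\sum_{i=1}^j8/b_i\le\frac{20}{19}\cdot\frac8{b_J}\le\frac9{b_J}$.

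(iii) For $j<l$ we have $h_j'(v)=1-1=0$. For $j\ge l$ we have $h_j(v)\le u_j(v)\le u_l(v)\le b_l$.
\end{proof}

The next lemma shows that the strictest speed limit determines the travel time, although it is only imposed on part of the way.

\begin{lemma}\label{lem:cross}
Let $0<\theta\le\frac1{8r}$ and let $v_0,\dots,v_K\in[0,b_0]$ satisfy $v_0=b_0$ and $v_K\le\frac34b_0$. Suppose that, for all $k<K$ and $0\le l\le J$,
\begin{align}\label{eq:limit}
v_k\text{ is $l$-slow}\quad\Longrightarrow\quad v_k-v_{k+1}\le\theta b_l.
\end{align}
Then $K\ge r^J/(8\cdot16^J\theta)$.
\end{lemma}
\begin{proof}
Call an interval $[p,p+b_l/4]$ of $l$-slow points an \emph{$l$-block}, and call its lower half $[p,p+b_l/8]$ its \emph{core}. We select blocks recursively, starting with the $0$-block $[\frac34b_0,b_0]$.

On the core of an $(l-1)$-block, $u_{l-1}$ has slope one. Hence $u_{l-1}/b_l$ maps this core affinely onto a subinterval of $[0,r]$ of length $r/8$. The subinterval contains at least $\frac r8-\frac54\ge\frac r{16}$ of the intervals $[i+\frac18,i+\frac38]$ with $i\in\mathbb{Z}$, and $W'=1$ on each of them. Their preimages in the core are disjoint $l$-blocks, which we select. Let $E_l$ be the union of the cores of the selected $l$-blocks. Then $E_l\subset E_{l-1}$ and $|E_l|\ge|E_{l-1}|/16$, so that
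\[
|E_J|\ge\frac{b_0}{8\cdot16^J}.
\]

Say that step $k$ \emph{crosses} a point $e$ if $v_{k+1}\le e\le v_k$. We claim that if step $k$ crosses some $e\in E_J$, then $v_k$ is $l$-slow for every $l\le J$. This is clear for $l=0$. If $v_k$ is $(l-1)$-slow, then \eqref{eq:limit} gives
\[
0\le v_k-e\le\theta b_{l-1}=\theta rb_l\le b_l/8.
\]
Since $e$ lies in the core of an $l$-block, $v_k$ lies in that block. This proves the claim.

Consequently, every step that crosses a point of $E_J$ has length at most $\theta b_J$. Each point of $E_J\subset[\frac34b_0,\frac78b_0]$ is crossed by some step. Therefore $K\theta b_J\ge|E_J|$.
\end{proof}

\subsection{The hard problem}
The construction can start from any function $F:\R^m\to\R$ that is $a$-Lipschitz and $\mu$-smooth with $\min F=0$. Choose $z^0$ with $b_0:=F(z^0)>0$. Let $M:=J+1$, let $\Gamma>0$, and define
\[
Q(t):=2Mb_J\,H\Big(\frac{\Gamma t}{2Mb_J}\Big).
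\]
The function $Q$ is nonnegative, convex, $\Gamma$-Lipschitz and $\frac{\Gamma^2}{2Mb_J}$-smooth. It vanishes for large $t$, and $Q(0)=Mb_J$ and $Q'(0)=-\Gamma$. For $x=(z,y)\in\R^m\times\R^N$ and $s=(j,i)$ drawn uniformly from $\{0,\dots,J\}\times\{1,\dots,N\}$, set
\begin{align}\label{eq:instance}
f(x;s):=Mh_j(F(z))+Q(y_i),\qquad\text{so that}\qquad f(x)=F(z)+\frac1N\sum_{i=1}^NQ(y_i).
\end{align}
We start at $x^0=(z^0,0)$ and write $S_k=(j_k,i_k)$. The term $Q$ makes the sampled gradients large while keeping the losses small. It has little effect on the average, since $\|\nabla_yf\|^2\le\Gamma^2/N$ everywhere.

\begin{proposition}\label{prop:general}
Suppose that $\theta:=6\kappa M^2a^2/\Gamma^2\le\frac1{8r}$ and that $-Mb_J\le C(s)\le0$ for all $s$.
\begin{enumerate}[label=(\roman*)]
\item The losses \eqref{eq:instance} are nonnegative and vanish at a common point. They are $\sqrt{4M^2a^2+\Gamma^2}$-Lipschitz and $M(18a^2/b_J+2\mu)$-weakly convex.
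\item If $K<r^J/(8\cdot16^J\theta)$ and $i_0,\dots,i_{K-1}$ are distinct, then every $\kappa$-Polyak-bounded sequence satisfies $F(z^k)>\frac34F(z^0)$ for all $k\le K$.
\item \SGD{} with step size $1/(4M^2\mu)$ satisfies $\frac1K\sum_{k<K}\E\|\nabla f(x^k)\|^2\le8M^2\mu b_0/K+\Gamma^2/N$ for all $K\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $g=\nabla f(x;s)$, and let $g^z=Mh_j'(F(z))\nabla F(z)$ be its $z$-component.

(i) By Lemma~\ref{lem:digits}(i), the losses are nonnegative, and they all vanish if $F(z)=0$ and every $y_i$ is large. By Lemma~\ref{lem:digits}(ii), $\|g^z\|\le2Ma$, and $z\mapsto g^z$ is Lipschitz with constant $M(18a^2/b_J+2\mu)$. The remaining term $Q(y_i)$ is convex and $\Gamma$-Lipschitz.

(ii) Consider a point $x$ with $y_i=0$, and let $v=F(z)$. Then $\|g\|\ge\Gamma$, $\|g^z\|\le Ma|h_j'(v)|$, and $f(x;s)-C(s)\le M(h_j(v)+2b_J)$. Lemma~\ref{lem:digits} gives
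\begin{align}\label{eq:speed}
\kappa a\,\frac{f(x;s)-C(s)}{\|g\|^2}\,\|g^z\|\le\frac\theta6\,|h_j'(v)|\big(h_j(v)+2b_J\big)\le
\begin{cases}\theta b_l&\text{if $v$ is $l$-slow},\\ \theta v&\text{if }v\ge b_0.\end{cases}
\end{align}
Since the indices are distinct, $y^k_{i_k}=0$ for all $k<K$. Thus \eqref{eq:speed} applies at $(x^k,S_k)$, where its left-hand side bounds $|F(z^{k+1})-F(z^k)|$.

Put $v_k:=\min\{F(z^k),b_0\}$. If $F(z^k)\le b_0$, the first case of \eqref{eq:speed} gives \eqref{eq:limit}. Otherwise $v_k=b_0$ is only $0$-slow, and the second case gives $v_{k+1}\ge(1-\theta)b_0$, which is again \eqref{eq:limit}. By Lemma~\ref{lem:cross}, no $k\le K$ can have $v_k\le\frac34b_0$.

(iii) We have $\E[g^z]=\nabla F(z)$ and $\|g^z\|\le2M\|\nabla F(z)\|$. For $\alpha=1/(4M^2\mu)$, smoothness yields
\[
\E[F(z-\alpha g^z)]\le F(z)-(\alpha-2\mu M^2\alpha^2)\|\nabla F(z)\|^2=F(z)-\tfrac\alpha2\|\nabla F(z)\|^2.
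\]
Sum this over the iterations and use $\|\nabla f(x)\|^2\le\|\nabla F(z)\|^2+\Gamma^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use three digits, so $J=2$ and $M=3$. Let $m=1$, $z^0=0$, and
\[
D:=\frac\Delta{2\eps},\qquad F(z):=\Delta H(z/D),\qquad\Gamma:=\frac G2,\qquad r:=\Big\lfloor\frac{\sqrt{\rho\Delta}}{22\eps}\Big\rfloor.
\]
Then $a=2\eps$, $b_0=\Delta/2$, $\mu=4\eps^2/\Delta$ and $\theta=864\kappa\eps^2/G^2$. From \eqref{eq:eps} and $L\le\rho$ we obtain
\[
r\ge22,\qquad r\ge\frac{\sqrt{\rho\Delta}}{23\eps},\qquad8r\theta\le\frac{6912}{22\cdot500}<1,\qquad b_2=\frac\Delta{2r^2}\ge\frac{242\eps^2}\rho.
\]
Hence Proposition~\ref{prop:general} applies. Multiplying the two bounds on $\eps$ in \eqref{eq:eps} also shows $\eps\le G/500$. We choose
\[
N:=\big\lceil\max\{50K_\eps^2,\ G^2/\eps^2,\ \Gamma^2/(6b_2L)\}\big\rceil.
\]

\textbf{Proof of a):} The squared Lipschitz constant of each loss is at most $144\eps^2+G^2/4\le G^2$. Since $2\mu=a^2/b_0\le a^2/b_2$, the weak convexity modulus is at most $57a^2/b_2\le\frac{228}{242}\rho$. The average in \eqref{eq:instance} is convex and separable, with smoothness constant at most $\max\{\mu,\Gamma^2/(6b_2N)\}\le L$. Finally, $f(x^0)=\Delta/2+3b_2\le\Delta$.

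\textbf{Proof of b):} The first $K_\eps$ indices $i_k$ are distinct with probability at least $1-K_\eps^2/(2N)\ge0.99$. Moreover,
\[
\frac{r^2}{8\cdot16^2\,\theta}\ge\frac{\rho\Delta G^2}{529\cdot2048\cdot864\,\kappa\eps^4}>K_\eps.
\]
On this event, $F(z^k)>\frac38\Delta$ for all $k\le K_\eps$. This is equivalent to $z^k<(1-\frac{\sqrt3}2)D$, a condition that is preserved by convex combinations. At every point satisfying it, $f(x)\ge F(z)>\frac38\Delta$ and $\|\nabla f(x)\|\ge|F'(z)|>\sqrt3\,\eps$.

\textbf{Proof of c):} For $K=200$, Proposition~\ref{prop:general}(iii) gives the bound $\frac{144}{200}\eps^2+\frac14\eps^2\le\eps^2$.
\end{proof}

\begin{remark}[Loose lower bounds help]\label{rem:loose}
Consider $G$-Lipschitz, $\rho$-weakly convex losses with an $L$-smooth average, with parameters as in Theorem~\ref{thm:main} for $\kappa=1$. Let $C(s)=\inf f(\cdot;s)-\sigma^2$ with $0<\sigma^2\le\eps^2/L$. Then the worst-case complexity of tuned \SPS{} is of the order
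\[
\min\Big\{\rho,\frac{\eps^2}{\sigma^2}\Big\}\frac{\Delta G^2}{\eps^4}.
\]
The lower bound is Theorem~\ref{thm:main} with $\min\{\rho,\eps^2/\sigma^2\}$ in place of $\rho$. The upper bound with $\rho$ is the case $q=1$, $\beta=G^2$ of Corollary~\ref{cor:moment} below. For the other upper bound, take $\alpha_k=\sigma^2/G^2$. The truncation is then never active, and smoothness gives $\frac1K\sum_{k<K}\E\|\nabla f(x^k)\|^2\le\frac{\Delta G^2}{\sigma^2K}+\frac{L\sigma^2}2$.
\end{remark}

\section{The regularized case}
\subsection{The lower bound for $\ell_2$-regularization}
For $\varphi=\frac\lambda2\|\cdot\|^2$, the iterates of \ProxSPS{} are in general not Polyak-bounded, because the update also shrinks $x^k$. Nevertheless, the same problem remains hard.

\begin{theorem}\label{thm:l2}
Take the losses constructed for Theorem~\ref{thm:main} with $\kappa=1$, and let $C=0$ and $x^0=0$. Let $\varphi=\frac\lambda2\|\cdot\|^2$ with $0\le\lambda\le4\eps^2/\Delta$. With probability at least $0.99$, for all step sizes $\alpha_k>0$, the iterates of \ProxSPS{} satisfy
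\[
\|\nabla\psi(x)\|>\eps\qquad\text{for all }x\in\mathrm{conv}\{x^0,\dots,x^{K_\eps}\}.
\]
If $\lambda=4\eps^2/\Delta$, these points also satisfy $\psi(x)-\min\psi\ge\eps^2/(2\lambda)$.
\end{theorem}
\begin{proof}
By the closed form in \citep[Lem.~1]{Schaipp2023}, with $t:=\frac{\alpha_k\lambda}{1+\alpha_k\lambda}\in[0,1)$ we have
\[
x^{k+1}=(1-t)x^k-\gamma g_k,\qquad\gamma\ge0,\qquad\gamma\|g_k\|^2\le\big(f(x^k;S_k)-t\langle g_k,x^k\rangle\big)_+.
\]
We work on the event that the first $K_\eps$ indices $i_k$ are distinct. Coordinates $y_i$ that have not been sampled remain zero, so $\langle g_k,x^k\rangle=g_k^zz^k$. We verify \eqref{eq:limit} for $v_k=\min\{F(z^k),b_0\}$.

If $z^k\ge0$, then $F(z^k)\le b_0$ and
\[
z^{k+1}\le(1-t)z^k+\frac{f(x^k;S_k)+t|g_k^z|z^k}{\|g_k\|^2}\,|g_k^z|\le z^k+\frac{f(x^k;S_k)}{\|g_k\|^2}\,|g_k^z|.
\]
As $F$ is nonincreasing and $a$-Lipschitz, \eqref{eq:speed} implies \eqref{eq:limit}.

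If $z^k<0$, let $\tilde z:=(1-t)z^k<0$. By Lemma~\ref{lem:digits}(i), each loss is affine in $z$ on $(-\infty,0]$. At the point $(\tilde z,y^k)$, the sampled loss therefore has gradient $g_k$ and value $f(x^k;S_k)-tg_k^zz^k$. Since $z^{k+1}=\tilde z-\gamma g_k^z$, applying \eqref{eq:speed} at this point gives $F(z^{k+1})\ge(1-\theta)F(\tilde z)\ge(1-\theta)b_0$. This is \eqref{eq:limit} for $v_k=b_0$.

As before, Lemma~\ref{lem:cross} shows that $z<(1-\frac{\sqrt3}2)D<D/7$ on the convex hull. Using $\lambda D\le a$, we find there that
\[
\partial_z\psi(x)=F'(z)+\lambda z\le-\tfrac67a+\tfrac17a<-\eps.
\]
Now let $\lambda=4\eps^2/\Delta$. The convex function $F(z)+\frac\lambda2z^2$ equals $\lambda(z-D/2)^2$ plus a constant on $[0,D]$. As $\psi$ is separable, $\psi(x)-\min\psi\ge\lambda(\frac5{14}D)^2\ge\Delta/8=\eps^2/(2\lambda)$.
\end{proof}

\begin{remark}
Let $\rho\ge L\ge250^2\lambda>0$ and let $K\ge(\rho/\lambda)^{3/2}$ be an integer. The choice $\eps^2=4\cdot10^{-9}\rho G^2/(\lambda K)$ and $\Delta=4\eps^2/\lambda$ satisfies \eqref{eq:eps} with $K_\eps=K$. Theorem~\ref{thm:l2} then gives an objective gap of at least $2\cdot10^{-9}\rho G^2/(\lambda^2K)$ after $K$ iterations. Hence, in the $\tilde{\mathcal{O}}(1/K)$ bound of \citep[Thm.~7]{Schaipp2023}, which does not involve $\rho$, convexity of each loss cannot be replaced by convexity of $f$.
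\end{remark}

\subsection{Convergence analysis}
We now allow any proper, closed, convex $\varphi$, and we do not require the losses to be Lipschitz.

\begin{assumption}\label{as:noise}
The function $f$ is $L$-smooth with $L>0$, we have $\psi(x^0)-\inf\psi\le\Delta$, and $\E\|\nabla f(x;S)-\nabla f(x)\|^2\le\beta$ for all $x$.
\end{assumption}

Let $\rho_s\in[0,\infty]$ be the smallest weak convexity modulus of $f(\cdot;s)$, with $\rho_s=\infty$ if there is none. For a threshold $R\in[0,\infty)$, define
\[
\Lambda:=L+\E\big[\rho_S\mathbf{1}\{\rho_S\le R\}\big],\qquad\delta:=\mathbb{P}(\rho_S>R).
\]
For samples above the threshold, we control the model error through the gradient noise.

\begin{lemma}\label{lem:model}
Under Assumption~\ref{as:noise}, for all $x,x'\in\R^n$,
\[
\E[f_x(x';S)]\le f(x')+\Lambda\|x'-x\|^2+2\beta\delta/\Lambda.
\]
\end{lemma}
\begin{proof}
Let $d:=x'-x$ and
\[
B_s:=f(x;s)+\langle\nabla f(x;s),d\rangle-f(x';s)=\int_0^1\langle\nabla f(x;s)-\nabla f(x+td;s),d\rangle\,dt.
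\]
Since $C(s)\le f(x';s)$, we have $f_x(x';s)\le f(x';s)+(B_s)_+$. If $\rho_s\le R$, we use $B_s\le\frac{\rho_s}2\|d\|^2$. For the other samples, we add and subtract the gradients of $f$ in the integral. This gives $B_s\le\frac L2\|d\|^2+Y_s$, where $\E[Y_S^2]\le4\beta\|d\|^2$ by Minkowski's inequality. The Cauchy--Schwarz and Young inequalities now yield
\[
\E[(B_S)_+]\le\tfrac\Lambda2\|d\|^2+2\sqrt{\beta\delta}\,\|d\|\le\Lambda\|d\|^2+2\beta\delta/\Lambda.\qedhere
\]
\end{proof}

The proofs of the next two theorems are given in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:noise} hold, let $R\in[0,\infty)$, and set $\eta:=1/(4\Lambda)$. Then \ProxSPS{} with $\alpha_k=\alpha\le1/(10\Lambda)$ satisfies
\begin{align}\label{eq:upper}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\env^\eta_\psi(x^k)\|^2\le\frac{4\Delta}{\alpha K}+16\Lambda\alpha\beta+32\beta\delta.
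\end{align}
\end{theorem}

\begin{corollary}\label{cor:moment}
Let Assumption~\ref{as:noise} hold, let $\E[\rho_S^q]\le\rho^q$ for some $q\in(0,1]$ and $\rho>0$, and let $0<\eps^2\le\beta$. For suitable $R$ and $\alpha$, the right-hand side of \eqref{eq:upper} is at most $\eps^2/2$ as soon as
\[
K\ge C_q\Big(\frac{L\Delta\beta}{\eps^4}+\frac{\rho\Delta}{\eps^2}\Big(\frac\beta{\eps^2}\Big)^{1/q}\Big),
\]
where $C_q$ depends only on $q$. If $\varphi=0$, then also $\frac1K\sum_{k<K}\E\|\nabla f(x^k)\|^2\le\eps^2$.
\end{corollary}
\begin{proof}
Take $R=\rho(200\beta/\eps^2)^{1/q}$. Then $\delta\le\eps^2/(200\beta)$ by Markov's inequality, and $\Lambda\le L+\rho^qR^{1-q}$. For $\alpha=\eps^2/(100\Lambda\beta)$ and $K\ge25\Delta/(\alpha\eps^2)$, each of the three terms in \eqref{eq:upper} is at most $0.16\,\eps^2$. The last claim follows from \eqref{eq:envgrad} and $L\eta\le\frac14$.
\end{proof}

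For $q=1$ we recover the order given by \citep[Thm.~8]{Schaipp2023}. With $\beta=G^2$, it matches Theorem~\ref{thm:main}. The next result shows that the second term in Corollary~\ref{cor:moment} is sharp for every $q$, already in dimension one.

\begin{theorem}\label{thm:ratchet}
For every $q\in(0,1]$ there is $c_q>0$ with the following property. Fix $L,\rho,\beta,\Delta,\bar\alpha>0$. For all sufficiently small $\eps>0$, there is a problem with $n=1$, $\varphi=0$ and $x^0=0$ such that:
\begin{enumerate}[label=\alph*)]
\item Assumption~\ref{as:noise} holds and $f$ is convex. Each loss has minimum $C(s)=0$ and is $L_s$-smooth, where $\E[\rho_S^q]\le\E[L_S^q]\le\rho^q$.
\item Let the step sizes $\alpha_k\in(0,\bar\alpha]$ be any measurable functions of $S_0,\dots,S_{k-1}$. With probability at least $0.99$, the iterates of \ProxSPS{} satisfy
\[
|f'(x^k)|>\eps\qquad\text{for all }k\le c_q\,\frac{\rho\Delta}{\eps^2}\Big(\frac\beta{\eps^2}\Big)^{1/q}.
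\]
\end{enumerate}
\end{theorem}

The mechanism differs from that of Theorem~\ref{thm:main}. We add periodic losses that fall steeply and rise gently. Their gradients average to zero, but the steep side is truncated more strongly, which creates a drift away from the solution. The idea of obtaining a drift from an asymmetric periodic potential is borrowed from Brownian ratchets \citep{Reimann2002}.

\subsection{Comparison to existing theory}
\citet{Drori2020} and \citet{Arjevani2023} prove lower bounds of order $L\Delta\beta/\eps^4$, for \SGD{} and for general stochastic first-order methods, respectively. \citet{Li2026} prove an oracle lower bound of order $\rho\Delta G^2/\eps^4$ for Lipschitz, $\rho$-weakly convex objectives. In these results the curvature parameter belongs to the objective, so they do not separate \SPS{} from \SGD. In Theorem~\ref{thm:main}, the objective is convex, $\rho/L$ can be arbitrarily large, and \SGD{} needs a constant number of iterations. Our use of many fresh coordinates follows a standard device from this literature.

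The closest negative results on Polyak-type steps concern convex losses. \citet{Orvieto2022} and \citet{Vaswani2022} show that multiplying a Polyak or line-search step size by a decaying factor can lead to a biased limit. \citet{Orabona2025} exhibit cycles and non-convergence when the optimal value is underestimated or interpolation fails. These examples leave open whether a well-chosen cap $\alpha_k$ always recovers the complexity of \SGD. Theorem~\ref{thm:main} shows that it does not, even with interpolation and exact lower bounds. In the other direction, \citet{Schaipp2026} show that the stability indices of \SPS{} and \texttt{NGN} never exceed that of \SGD. This is consistent with our result, because their stationarity bound also depends on $\E[\rho_S]$.

Our lower bounds are worst-case statements, and the problems depend on $\eps$. Some such dependence is unavoidable. If every loss is $L_{\max}$-smooth, the Polyak step size is at least $1/(2L_{\max})$ \citep{Loizou2021}, so \SPS{} with smaller $\alpha_k$ is \SGD. The problem in Theorem~\ref{thm:main} also has many more losses than $K_\eps$, and the theorem does not cover momentum or preconditioning. Finally, large mini-batches remove the slowdown. Applying Theorem~\ref{thm:upper} with $R=0$ and $\alpha=1/(10L)$ to averages of $\lceil200\beta/\eps^2\rceil$ independent losses gives, for small $\eps$, a total of $\mathcal{O}(L\Delta\beta/\eps^4)$ samples without any weak convexity assumption.

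\section{Conclusion}
The dependence of the guarantees for \ProxSPS{} on the weak convexity of the individual losses is sharp. In high dimension and for small $\eps$, it is shared by every single-sample gradient method whose step size is bounded by a constant multiple of the Polyak step size, even on convex problems that satisfy interpolation. For bounded schedules, a $q$-th moment bound on the moduli gives the exact exponent $2+2/q$ for $q\le1$. Looser lower bounds and large mini-batches both avoid the slowdown. We do not know whether Theorem~\ref{thm:main} has an analogue in fixed dimension, or whether averaging the losses over iterations avoids the slowdown as well.

\begin{thebibliography}{99}
\bibitem[Arjevani et~al.(2023)]{Arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
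\bibitem[Asi \& Duchi(2019)]{Asi2019}
H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization}, 29(3), 2019.
\bibitem[Berrada et~al.(2020)]{Berrada2020}
L.~Berrada, A.~Zisserman, and M.~P. Kumar. Training neural networks for and by interpolation. In \emph{ICML}, 2020.
\bibitem[Davis \& Drusvyatskiy(2019)]{Davis2019}
D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.
\bibitem[Drori \& Shamir(2020)]{Drori2020}
Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem[Dubins \& Savage(1965)]{Dubins1965}
L.~E. Dubins and L.~J. Savage. A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences}, 53(2), 1965.
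\bibitem[Ghadimi \& Lan(2013)]{Ghadimi2013}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.
\bibitem[Li \& Pan(2026)]{Li2026}
J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem[Loizou et~al.(2021)]{Loizou2021}
N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In \emph{AISTATS}, 2021.
\bibitem[Orabona \& D'Orazio(2025)]{Orabona2025}
F.~Orabona and R.~D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.
\bibitem[Orvieto et~al.(2022)]{Orvieto2022}
A.~Orvieto, S.~Lacoste-Julien, and N.~Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. In \emph{NeurIPS}, 2022.
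\bibitem[Orvieto \& Xiao(2024)]{Orvieto2024}
A.~Orvieto and L.~Xiao. An adaptive stochastic gradient method with non-negative Gauss--Newton stepsizes. arXiv preprint, 2024.
\bibitem[Reimann(2002)]{Reimann2002}
P.~Reimann. Brownian motors: Noisy transport far from equilibrium. \emph{Physics Reports}, 361, 2002.
\bibitem[Schaipp et~al.(2023)]{Schaipp2023}
F.~Schaipp, R.~M. Gower, and M.~Ulbrich. A stochastic proximal Polyak step size. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2301.04935.
\bibitem[Schaipp et~al.(2026)]{Schaipp2026}
F.~Schaipp, R.~M. Gower, and A.~Taylor. Step-size stability in stochastic optimization: A theoretical perspective. In \emph{ICML}, 2026. arXiv:2602.09842.
\bibitem[Vaswani et~al.(2019)]{Vaswani2019}
S.~Vaswani, A.~Mishkin, I.~Laradji, M.~Schmidt, G.~Gidel, and S.~Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In \emph{NeurIPS}, 2019.
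\bibitem[Vaswani et~al.(2022)]{Vaswani2022}
S.~Vaswani, B.~Dubois-Taine, and R.~Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}
We write $\E_k$ for the expectation conditional on $S_0,\dots,S_{k-1}$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We follow the Moreau envelope argument of \citet{Davis2019} and \citet{Schaipp2023}, with Lemma~\ref{lem:model} in place of weak convexity. Write $x=x^k$ and $x^+=x^{k+1}$, and let $\hat x$ attain $\env^\eta_\psi(x)$. The subproblem defining $x^+$ is $\frac1\alpha$-strongly convex, and the truncated model dominates the linear model. Hence
\begin{align*}
\|x^+-\hat x\|^2\le{}&\|x-\hat x\|^2-\|x^+-x\|^2\\
&+2\alpha\big[f_x(\hat x;S_k)+\varphi(\hat x)-f(x;S_k)-\langle g_k,x^+-x\rangle-\varphi(x^+)\big].
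\end{align*}
Smoothness of $f$ and Young's inequality give
\[
-\langle g_k,x^+-x\rangle\le f(x)-f(x^+)+\big(\tfrac L2+\tfrac1{4\alpha}\big)\|x^+-x\|^2+\alpha\|g_k-\nabla f(x)\|^2.
\]
By the definition of $\hat x$, we also have $\psi(\hat x)-\psi(x^+)\le2\Lambda(\|x^+-x\|^2-\|x-\hat x\|^2)$. When we combine these three inequalities, the coefficient of $\|x^+-x\|^2$ is $\alpha L+4\alpha\Lambda-\frac12\le0$. Dropping this term leaves
\begin{align*}
\|x^+-\hat x\|^2\le{}&(1-4\alpha\Lambda)\|x-\hat x\|^2+2\alpha^2\|g_k-\nabla f(x)\|^2\\
&+2\alpha\big[f_x(\hat x;S_k)-f(\hat x)+f(x)-f(x;S_k)\big].
\end{align*}
By Lemma~\ref{lem:model},
\[
\E_k\|x^+-\hat x\|^2\le(1-2\alpha\Lambda)\|x-\hat x\|^2+2\alpha^2\beta+4\alpha\beta\delta/\Lambda.
\]
Now use $\env^\eta_\psi(x^+)\le\psi(\hat x)+2\Lambda\|x^+-\hat x\|^2$ and $\|\nabla\env^\eta_\psi(x)\|=4\Lambda\|x-\hat x\|$ to obtain
\[
\E_k[\env^\eta_\psi(x^+)]\le\env^\eta_\psi(x)-\tfrac\alpha4\|\nabla\env^\eta_\psi(x)\|^2+4\Lambda\alpha^2\beta+8\alpha\beta\delta.
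\]
Taking expectations, summing over $k$, and using $\inf\psi\le\env^\eta_\psi\le\psi$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratchet}}
\begin{proof}
All asymptotic statements refer to $\eps\to0$ with the other parameters fixed.

\textbf{Construction:} Let $D:=\Delta/\eps$ and $F(x):=2\Delta H(x/D)$. Then $F(0)=\Delta$, $F$ is $(2\eps^2/\Delta)$-smooth, $|F'|\le2\eps$, and $|F'(x)|>\eps$ for $x<D/2$. Define
\[
Z:=\sum_{j\ge0}2^{-jq/2},\qquad p:=\frac{2Z(160\eps)^2}\beta,\qquad\tau_j:=2^j\,\frac{(2Zp)^{1/q}}{2\rho}.
\]
Let $I$ be the number of indices $j\ge0$ with $4\tau_j\le\bar\alpha$. For small $\eps$ we have $1\le I=\mathcal{O}(\ln(1/\eps))$. For $0\le j<I$, set
\[
p_j:=\min\Big\{2^{jq/2}p,\ \frac1{2I}\Big\},\qquad\nu_j:=\frac{160\eps}{p_j},
\]
and let $w_j$ be the function from Lemma~\ref{lem:ratchet} with parameters $\tau_j$ and $\nu_j$. With probability $\frac12$, the sampled loss is $2F$. With probability $p_j$, it is $w_j(\cdot+U)$, where $U$ is uniform on a period of $w_j$. With the remaining probability, it is zero.

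\textbf{Proof of a):} Each loss has minimum zero. Averaging over $U$ shows that $f$ equals $F$ plus a constant. Thus $f$ is convex, has initial gap $\Delta$, and is $L$-smooth for small $\eps$. Using $1/p_j\le2^{-jq/2}/p+2I$ in the first line and $p_j\le2^{jq/2}p$ in the second, we get
\begin{align*}
\E|f'(x;S)|^2&\le8\eps^2+\sum_{j<I}p_j\nu_j^2\le8\eps^2+(160\eps)^2\Big(\frac Zp+2I^2\Big)=\frac\beta2+o(1),\\
\E[L_S^q]&\le\frac12\Big(\frac{4\eps^2}\Delta\Big)^q+\sum_{j<I}\frac{p_j}{(2\tau_j)^q}\le o(1)+\frac{pZ}{(2\tau_0)^q}=\frac{\rho^q}2+o(1).
\end{align*}

\textbf{Proof of b):} Let $\xi_k:=x^{k+1}-x^k$. The loss $2F$ contributes at most $2\eps\alpha_k$ to $\E_k[\xi_k]$. By Lemma~\ref{lem:ratchet}, the contribution of each $w_j$ is nonpositive. If $\alpha_k\ge4\tau_0$, there is $j<I$ with $4\tau_j\le\alpha_k<8\tau_j$, and this index contributes at most $-p_j\nu_j\tau_j/5\le-4\eps\alpha_k$. If $\alpha_k<4\tau_0$, then $2\eps\alpha_k\le16\eps\tau_0-2\eps\alpha_k$. In both cases,
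\begin{align}\label{eq:drift}
\E_k[\xi_k]\le16\eps\tau_0-2\eps\alpha_k.
\end{align}
Lemma~\ref{lem:ratchet} also gives $\E_k[\xi_k^2]\le\alpha_kV$, where
\[
V:=8\bar\alpha\eps^2+4(160\eps)^2\sum_{j<I}\frac{\tau_j}{p_j}.
\]
For $j<I$ we have $\tau_j2^{-jq/2}=\tau_j^{1-q/2}\tau_0^{q/2}\le\bar\alpha^{1-q/2}\tau_0^{q/2}=\mathcal{O}(\eps)$. Since $\eps^2/p$ is constant, it follows that $V=\mathcal{O}(I\eps+I^2\eps^2)=o(1)$.

Consider the martingale $X_k:=\sum_{i<k}(\xi_i-\E_i[\xi_i])$. We apply Lemma~\ref{lem:ds} with $u=2\eps/V$ and $v=D/4$, so that $uv=\Delta/(2V)\ge99$ for small $\eps$. With probability at least $0.99$,
\[
X_k<\frac D4+2\eps\sum_{i<k}\alpha_i\qquad\text{for all }k.
\]
Adding the sum of the bounds \eqref{eq:drift} gives $x^k<D/4+16\eps\tau_0k$. Hence $x^k<D/2$, and so $|f'(x^k)|>\eps$, for all
\[
k\le\frac\Delta{64\eps^2\tau_0}=\frac{(320Z)^{-2/q}}{32}\cdot\frac{\rho\Delta}{\eps^2}\Big(\frac\beta{\eps^2}\Big)^{1/q}.\qedhere
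\]
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:ratchet}
For all $\tau,\nu>0$ there is a periodic, $\nu$-Lipschitz, $\frac1{2\tau}$-smooth function $w:\R\to\R$ with $\min w=0$ and the following property. Let $U$ be uniform on a period. Let $\xi$ be the displacement of one \SPS{} step from any fixed point, for the loss $w(\cdot+U)$, lower bound $0$, and step size $\alpha>0$. Then $\xi^2\le4\alpha\tau\nu^2$ and $\E[\xi]\le0$. If $\alpha\ge4\tau$, then $\E[\xi]\le-\tau\nu/5$.
\end{lemma}
\begin{proof}
Let $A:=4\tau\nu^2$, $\omega:=1/(4\tau\nu)$ and $\ell:=\pi/(2\omega)$. Define $w$ with period $3\ell$ by
\[
w(x):=A\sin^2(\omega x)\quad\text{on }[-\ell,0],\qquad w(x):=A\sin^2(\omega x/2)\quad\text{on }[0,2\ell].
\]
Then $w$ is continuously differentiable, $|w'|\le A\omega=\nu$, and $w'$ has Lipschitz constant $2A\omega^2=\frac1{2\tau}$. The displacement is $\xi=-\gamma w'$ with $\gamma=\min\{\alpha,w/(w')^2\}$, so $\xi^2\le\alpha w\le\alpha A$.

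Put $t:=1-w/A$. The ratio $w/(w')^2$ equals $\tau/t$ on the falling piece $(-\ell,0)$ and $4\tau/t$ on the rising piece $(0,2\ell)$. Changing variables to $t$ on each piece gives
\[
\E[\xi]=-\frac A{3\ell}\int_0^1\Big(\min\Big\{\alpha,\frac{4\tau}t\Big\}-\min\Big\{\alpha,\frac\tau t\Big\}\Big)dt.
\]
The integrand is nonnegative. If $\alpha\ge4\tau$, it is at least $4\tau-2\tau$ on $[\frac12,1]$, so the integral is at least $\tau$. Finally, $\frac A{3\ell}=\frac{2\nu}{3\pi}\ge\frac\nu5$.
\end{proof}

\begin{lemma}[\citealp{Dubins1965}]\label{lem:ds}
Let $(X_k)$ be a square-integrable martingale with $X_0=0$, and let $\langle X\rangle_k$ be the sum of the conditional variances of its first $k$ increments. For all $u,v>0$,
\[
\mathbb{P}\big(X_k\ge v+u\langle X\rangle_k\text{ for some }k\big)\le\frac1{1+uv}.
\]
\end{lemma}

\end{document}
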